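# Multiplier Rules for a Class of Inverse Optimal Control Problems with Nonsmooth or Vanishing Control Costs

Claude

*Autonomous unpublished manuscript*

We study the identification of parameters in the objective of a convex, box-constrained optimal control problem for the Poisson equation in dimension at most three. The parameters enter the smooth part of the objective affinely and range over a convex set of any dimension. We prove that every local minimizer satisfies a multiplier rule of M-stationarity type in two situations. In the first, the control cost is strongly convex but may be nonsmooth. In the second, which is our main concern, the control cost is merely convex and may vanish. Here the domain has to be Lipschitz, and the parametrized integrand has to depend on the state only and be strongly convex in it on bounded sets. We assume nothing about the switching set and use no directional differentiability of the solution map. The result contains the C-stationarity theorem of Harder and Wachsmuth.

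**Keywords:** inverse optimal control, M-stationarity, bang-bang control, singular control, nonsmooth control cost

**MSC:** 49K20, 49K30, 90C33

## 1 INTRODUCTION

In inverse optimal control, an observed state is believed to be optimal, and one tries to reconstruct the objective behind it. The available optimality conditions in function space rely on a quadratic Tikhonov term in the lower level. This term makes the optimal control a Lipschitz function of the adjoint state, and so it rules out the jumps which are typical for bang-bang and bang-off-bang controls.

We allow a general convex control cost $g$. For a parameter $\alpha$, the lower-level problem is

$$
\begin{aligned}
\min_{y,u}\quad&\int_\Omega\phi(\alpha;x,y,u)+g(x,u)\,dx\\
\text{s.t.}\quad&-\Delta y=u,\quad y\in H_0^1(\Omega),\quad u\in U_{\rm ad},
\end{aligned}\tag{P($\alpha$)}
$$

where $U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$. The integrand $\phi$ is affine in $\alpha$, and smooth and convex in $(y,u)$. Given an observation $y_d$, a convex set $K$ and a convex function $R$, the inverse problem is

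$$
\begin{aligned}
\min_{\alpha,y,u}\quad&\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+R(\alpha)\\
\text{s.t.}\quad&\alpha\in K,\quad (y,u)\text{ solves }(\mathrm P(\alpha)).
\end{aligned}\tag{IOP}
$$

The precise hypotheses are listed in Assumption 2.1.

The closest earlier result is Harder, Wachsmuth, 2018, Theorem 4.8. It gives C-stationarity of local minimizers if $K$ is a finite-dimensional simplex, $R=0$ and $g=\frac{\alpha_0}2u^2$ with $\alpha_0>0$. C-stationarity for related problems is derived in Dempe, Harder, Mehlitz, Wachsmuth, 2019; Mehlitz, Wachsmuth, 2019; Yu, Wang, 2026. M-stationarity is obtained in Harder, Wachsmuth, 2021 for the identification of a desired control, under structural conditions on the operators. In Clason, Domínguez Corella, Jauhiainen, 2026, the lower level contains an $L^1$-term, and multipliers are obtained under an observability condition or for a contact set of measure zero. In all these works, the lower level has a Tikhonov term. Sensitivity results without such a term are given in Christof, Wachsmuth, 2017b, Section 5.3, for bang-bang solutions with a nondegenerate switching structure.

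Our goal is a multiplier rule which needs neither a Tikhonov term nor any information on the switching structure. It is not enough to put $\alpha_0=0$ into the known systems: for $R=0$, every feasible point with a bang-bang control satisfies them, cf. the remark after Harder, Wachsmuth, 2018, Definition 3.3. Instead, we use that the optimal control is a monotone, possibly multivalued function of a switching function, and we couple the multipliers through the one-sided slopes of this relation. We call the resulting system *slope stationarity*. Theorem 4.7 states that it holds at every local minimizer in each of the following cases.

- **(A)** $g$ is strongly convex.
- **(B)** $g$ is only convex, $\Omega$ is Lipschitz, and $\phi$ is independent of $u$ and strongly convex in $y$ on bounded sets.

Case (A) contains the setting of Harder, Wachsmuth, 2018, where slope stationarity implies M-stationarity. Case (B) contains tracking-type problems with $g=0$ or $g=|u|$. For $g=0$, constant bounds and a $C^1$ switching function, the system gives an exact formula on regular switching surfaces, forces one multiplier to vanish where the control is singular, and gives the sign conditions of M-stationarity on open sets where the control stays at one bound (Corollary 3.4).

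We do not regularize the lower level. With each nearby parameter we associate a nonlinear adjoint equation built from secant slopes, and Brouwer's theorem selects a parameter whose adjoint is almost a multiplier. Several ingredients have predecessors. The combination of secant operators with a fixed point theorem underlies the generalized differential quotients of Sussmann, 2008, and our fixed point step is the argument of Hartman, Stampacchia, 1966. One-sided refinements of M-stationarity were found in finite dimensions by Harder, 2021. Compact embeddings into continuous functions were used for M-stationarity by Jarušek, Outrata, 2007. The surface measures of Section 3.2 are known from second-order analysis, see Christof, Wachsmuth, 2017a; Wachsmuth, Wachsmuth, 2022.

Section 2 treats the lower-level problem and introduces the slopes. In Section 3 we define slope stationarity, evaluate it for particular costs and give two examples. Section 4 contains the proof of the main theorem.

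## 2 LOWER-LEVEL PROBLEM

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $v^\pm=\max(\pm v,0)$. Subscripts $\pm$ are only labels. The argument $x$ is usually omitted.

**Assumption 2.1.**

1. The set $\Omega\subset\mathbb R^d$, $d\le3$, is open and bounded, $y_d\in L^2(\Omega)$, and $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a<u_b$.
2. The set $K$ is a convex subset of a normed space, and $R:K\to\mathbb R$ is convex.
3. The function $g:\Omega\times\mathbb R\to\mathbb R$ is convex in $u$, and $g(\cdot,u)\in L^1(\Omega)$ for all $u\in\mathbb R$.
4. The function $\phi$ is affine in $\alpha\in K$, measurable in $x$, and convex and $C^2$ in $(y,u)$. For each $\alpha$, we have $\phi(\alpha;\cdot,0,0),D_y\phi(\alpha;\cdot,0,0)\in L^1(\Omega)$ and $D_u\phi(\alpha;\cdot,0,0)\in L^2(\Omega)$, and the Hessian $D^2\phi(\alpha;\cdot)$ w.r.t. $(y,u)$ is bounded on bounded subsets of $\Omega\times\mathbb R^2$.
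5. One of the following holds.
   - **(A)** There is $\alpha_0>0$ such that $g(x,u)-\frac{\alpha_0}2u^2$ is convex in $u$.
   - **(B)** $\Omega$ has a Lipschitz boundary and $\phi$ does not depend on $u$. For each $\alpha$, we have $D_y\phi(\alpha;\cdot,0)\in L^2(\Omega)$, and $D_{yy}\phi(\alpha;\cdot)$ has a positive lower bound on every bounded subset of $\Omega\times\mathbb R$.

The problem of Harder, Wachsmuth, 2018 belongs to case (A), with $\phi=\sum_i\alpha_i\phi_i$. Unbounded $u_a,u_b$ are allowed there, but by Theorem 2.7 of that paper all optimal controls satisfy $|u|\le\hat M$ with one constant $\hat M$. Truncating the bounds at $\pm(\hat M+1)$ changes neither the solutions nor their active sets.

The operator $G=(-\Delta)^{-1}$ is self-adjoint and compact on $L^2(\Omega)$. It is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ and, by duality, from $L^1(\Omega)$ to $L^2(\Omega)$. We equip
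$$Y:=\{v\in H_0^1(\Omega)\mid\Delta v\in L^2(\Omega)\}$$
with the norm $\|\Delta v\|$. In case (B), $Y$ embeds into a Hölder space on $\bar\Omega$, see Gilbarg, Trudinger, 2001, Theorem 8.29. Hence it embeds compactly into $C(\bar\Omega)\cap H_0^1(\Omega)$, and its elements vanish on $\partial\Omega$.

### 2.1 OPTIMALITY CONDITION AND DEPENDENCE ON THE PARAMETER

We define
$$\Gamma(x,s):=\max\{sv-g(x,v)\mid u_a(x)\le v\le u_b(x)\}.$$
This function is convex and uniformly Lipschitz in $s$. Its subdifferential $\partial\Gamma=[\Gamma'_-,\Gamma'_+]\subset[u_a,u_b]$ is the set of maximizers. In case (A), $\Gamma$ is differentiable and $\Gamma'$ has the Lipschitz constant $1/\alpha_0$.

**Lemma 2.2.** For every $\alpha\in K$, problem $(\mathrm P(\alpha))$ has a unique solution $(y,u)$. With the switching function $q:=-GD_y\phi(\alpha;y,u)-D_u\phi(\alpha;y,u)$, we have
$$u\in\partial\Gamma(q)\quad\text{a.e. in }\Omega.\tag{2.1}$$

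*Proof.* The feasible pairs $(y,u)$ are bounded in $L^\infty(\Omega)^2$. Thus the reduced objective is continuous on the bounded, closed and convex set $U_{\rm ad}$. It is strictly convex in both cases, which gives existence and uniqueness.

Differentiating the smooth part along segments, we get $\int_\Omega g(v)-g(u)-q(v-u)\,dx\ge0$ for all $v\in U_{\rm ad}$. We take $v=u_a+s(u_b-u_a)$ with rational $s\in[0,1]$ on an arbitrary measurable set, and $v=u$ elsewhere. This yields (2.1). ∎

From now on, we fix $\bar\alpha\in K$ with the associated $(\bar y,\bar u,\bar q)$. We set $\bar H:=D^2\phi(\bar\alpha;\bar y,\bar u)$ and
$$(b_y(\alpha),b_u(\alpha)):=D\phi(\alpha;\bar y,\bar u)-D\phi(\bar\alpha;\bar y,\bar u),\qquad b(\alpha):=Gb_y(\alpha)+b_u(\alpha).$$
These maps are affine in $\alpha$ and vanish at $\bar\alpha$. For a bounded, symmetric, positive semidefinite matrix function $H$, the operator
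$$\mathcal A_Hv:=G(H_{yy}Gv+H_{yu}v)+H_{yu}Gv+H_{uu}v$$
is self-adjoint and positive semidefinite on $L^2(\Omega)$.

We only need finitely many directions at a time. Let $\alpha^1,\dots,\alpha^n\in K$, let $\Lambda\subset\mathbb R^n$ be the standard simplex, and put $\alpha^\beta:=\sum_i\beta_i\alpha^i$ for $\beta\in\Lambda$. For $t\in(0,1]$, let $(y,u,q)$ belong to $\alpha=\bar\alpha+t(\alpha^\beta-\bar\alpha)$, and define
$$w:=\frac{u-\bar u}t,\qquad h:=\frac{q-\bar q}t,\qquad H:=\int_0^1D^2\phi\big(\alpha;\bar y+s(y-\bar y),\bar u+s(u-\bar u)\big)\,ds.$$
The dependence on $(t,\beta)$ is suppressed, and an index $k$ refers to a sequence $(t_k,\beta_k)$. The fundamental theorem of calculus gives the exact relation
$$h=-\mathcal A_Hw-b(\alpha^\beta).\tag{2.2}$$

**Lemma 2.3.** There are $c_0,c_1>0$ independent of the $\alpha^i$, and $t_0\in(0,1]$, $L>0$ depending on them, such that the following holds for $t\le t_0$ and $\beta\in\Lambda$.

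1. We have $|H|\le c_1$. In the sense of convergence in measure, $H$ is continuous in $\beta$, and $H_k\to\bar H$ whenever $t_k\to0$.
2. In case (A), $\|w\|+\|h\|\le L$, and $w,h\in L^2(\Omega)$ are continuous in $\beta$.
3. In case (B), $H_{yy}\ge c_0$ and $\|Gw\|+\|h\|_Y+\|h\|_{L^\infty}\le L$, and $h\in Y$ is continuous in $\beta$.

*Proof.* On the range of the feasible pairs, $D^2\phi(\alpha;\cdot)=D^2\phi(\bar\alpha;\cdot)+O(t)$ uniformly. This gives $c_0$, $c_1$ and $t_0$.

In case (A), (2.1) and (2.2) imply $\alpha_0\|w\|^2\le(w,h)\le-(b(\alpha^\beta),w)$. In case (B), they imply
$$0\le(w,h)\le-c_0\|Gw\|^2-(b_y(\alpha^\beta),Gw).$$
This bounds $w$ and $Gw$, respectively, and (2.2) then bounds $h$.

For the continuity, we repeat these estimates with the solution $(y',u')$ for $(t,\beta')$ as the reference point. The role of $t(b_y,b_u)(\alpha^\beta)$ is taken by $t\sum_i(\beta_i-\beta_i')D\phi(\alpha^i;y',u')$. Hence $\beta\mapsto(u,q)\in L^2(\Omega)^2$ is continuous in case (A), and $\beta\mapsto(y,q)\in L^2(\Omega)\times Y$ is continuous in case (B). The claims on the convergence of $H$ follow by passing to a.e. convergent subsequences. ∎

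### 2.2 SLOPES OF THE CONTROL LAW

For $t>0$, we consider the nonnegative, bounded functions
$$m_+(t):=\frac{\Gamma'_+(\bar q+t)-\bar u}t,\qquad m_-(t):=\frac{\bar u-\Gamma'_-(\bar q-t)}t.$$
They measure how the control reacts if the switching function is raised or lowered by a constant. They can be computed from the lower-level solution at $\bar\alpha$. We never assume that they converge as $t\searrow0$.

In case (A), $0\le m_\pm(t)\le1/\alpha_0$, and we define pointwise
$$\overline m_\pm:=\limsup_{t\searrow0}m_\pm(t),\qquad\underline m:=\min\Big\{\liminf_{t\searrow0}m_+(t),\ \liminf_{t\searrow0}m_-(t)\Big\}.$$

In case (B), the functions $m_\pm(t)$ may concentrate, and their integrals may diverge. We therefore compare them with measures. For a relatively open set $U\subset\bar\Omega$, let $C_+(U)$ be the set of nonnegative functions in $C(\bar\Omega)$ whose support lies in $U$.

**Definition 2.4.** A finite Borel measure $\tau\ge0$ on $\bar\Omega$ is a *lower slope* if, for both signs,
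$$\liminf_{t\searrow0}\int\varphi\,m_\pm(t)\,dx\ge\int\varphi\,d\tau\qquad\forall\varphi\in C_+(\bar\Omega).$$
For one fixed sign, a Radon measure $\tau_\pm\ge0$ on $U$ is an *upper slope of $m_\pm$ on $U$* if
$$\limsup_{t\searrow0}\int\varphi\,m_\pm(t)\,dx\le\int\varphi\,d\tau_\pm\qquad\forall\varphi\in C_+(U).$$

The zero measure is a lower slope, and every lower slope is dominated on $U$ by every upper slope on $U$.

**Lemma 2.5.** The supremum of two lower slopes is a lower slope.

*Proof.* Let $\xi\in C(\bar\Omega)$ with $0\le\xi\le1$. Since $\liminf$ is superadditive, $\xi\tau_1+(1-\xi)\tau_2$ is a lower slope. Now let $\xi$ converge in $L^1(\tau_1+\tau_2)$ to the characteristic function of the positive set in a Hahn decomposition of $\tau_1-\tau_2$. ∎

The slopes also control the reaction to nonconstant perturbations.

**Lemma 2.6.** Let $t_k\searrow0$ and $h_k\to h$ in $C(\bar\Omega)$, and let $w_k$ be measurable with $\bar u+t_kw_k\in\partial\Gamma(\bar q+t_kh_k)$ a.e. For every lower slope $\tau$ and every upper slope $\tau_\pm$ of $m_\pm$ on $U$,
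$$\liminf_{k\to\infty}\int\varphi w_k^\pm\,dx\ge\int\varphi h^\pm\,d\tau\qquad\forall\varphi\in C_+(\bar\Omega),\tag{2.3a}$$
$$\limsup_{k\to\infty}\int\varphi w_k^\pm\,dx\le\int\varphi h^\pm\,d\tau_\pm\qquad\forall\varphi\in C_+(U).\tag{2.3b}$$

*Proof.* By symmetry, we only consider the sign $+$. For $\delta>0$, choose a finite continuous partition of unity $(\xi_j)$ on $\bar\Omega$ such that $h$ oscillates by at most $\delta$ on each support. Put
$$s_j:=\min_{\operatorname{supp}\xi_j}h-\delta,\qquad S_j:=\max_{\operatorname{supp}\xi_j}h^++\delta.$$
For large $k$, we have $s_j<h_k<S_j$ on $\operatorname{supp}\xi_j$. On this set, the monotonicity of $\partial\Gamma$ gives $w_k^+\le S_jm_+(t_kS_j)$, and also $w_k^+\ge s_jm_+(t_ks_j)$ if $s_j>0$.

We multiply by $\varphi\xi_j$, apply Definition 2.4 and sum over $j$. The limit inferior is at least $\int\varphi(h-2\delta)^+d\tau$, and the limit superior is at most $\int\varphi(h^++2\delta)\,d\tau_+$. Let $\delta\to0$. ∎

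We will use the following observation without further comment. A lower bound such as (2.3a), for any sequence of nonnegative measures, remains true if $\varphi$ is replaced on the left by nonnegative functions $\varphi_k$ converging uniformly to $\varphi$. Indeed, $\varphi_k\ge(\varphi-\delta)^+$ for large $k$. Similarly, (2.3b) extends to test functions $v\varphi_k$ with fixed $v\in C_+(U)$, since $v\varphi_k\le v(\varphi+\delta)$.

## 3 UPPER-LEVEL PROBLEM

By Lemma 2.2, (IOP) amounts to the minimization of
$$\psi(\alpha):=\tfrac12\|y(\alpha)-y_d\|^2+R(\alpha)$$
over $K$, where $y(\alpha)$ is the optimal state. Local minimizers of (IOP) are understood as local minimizers of $\psi$. We abbreviate $e:=\bar y-y_d$.

### 3.1 THE STATIONARITY SYSTEM

If $\Gamma$ were smooth, the adjoint calculus would lead to multipliers with
$$-\Delta\mu=\nu,\qquad-\Delta\rho=e-\bar H_{yy}\mu-\bar H_{yu}\nu,\qquad\nu=\Gamma''(\bar q)\,\pi,$$
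where $\pi=\rho-\bar H_{yu}\mu-\bar H_{uu}\nu$. In the following definition, $\Gamma''(\bar q)$ is replaced by a range of slopes. Its upper end is the right slope where $\pi>0$ and the left slope where $\pi<0$. This dependence on the sign distinguishes M-type from C-type conditions. Note that $\pi=\rho$ in case (B).

**Definition 3.1.** In case (A), the point $\bar\alpha$ is *slope stationary* if there is $\nu\in L^2(\Omega)$ such that, with $\pi:=Ge-\mathcal A_{\bar H}\nu$,
$$(b(\alpha),\nu)\le R(\alpha)-R(\bar\alpha)\qquad\forall\alpha\in K,\tag{3.1a}$$
$$\pm\nu\le\overline m_\pm\pi^\pm-\underline m\,\pi^\mp\qquad\text{a.e. in }\Omega,\text{ for both signs}.\tag{3.1b}$$

In case (B), the point $\bar\alpha$ is *slope stationary* if there is $\mu\in L^2(\Omega)$ such that $\rho:=G(e-\bar H_{yy}\mu)\in Y$ and the functional $\nu\in Y^*$, $\langle\nu,v\rangle:=(\mu,-\Delta v)$, satisfy
$$(b_y(\alpha),\mu)\le R(\alpha)-R(\bar\alpha)\qquad\forall\alpha\in K,\tag{3.2a}$$
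$$\langle\nu,\varphi\rho\rangle\ge\int\varphi\rho^2\,d\tau\qquad\forall\varphi\in C^\infty(\mathbb R^d),\ \varphi\ge0,\tag{3.2b}$$
$$\pm\langle\nu,v\rangle\le\int v\rho^\pm\,d\tau_\pm-\int v\rho^\mp\,d\tau\qquad\forall v\in Y\cap C_+(U).\tag{3.2c}$$
Here $\tau$ ranges over all lower slopes. Condition (3.2c) is required for each sign, each relatively open $U\subset\bar\Omega$ and each upper slope $\tau_\pm$ of $m_\pm$ on $U$.

Since $U$ may meet $\partial\Omega$, (3.2c) also carries boundary conditions for $\mu$, see Example 3.5.

### 3.2 EVALUATION FOR PARTICULAR CONTROL COSTS

We first compare with Harder, Wachsmuth, 2018, Definition 3.3.

**Proposition 3.2.** Let $g=\frac{\alpha_0}2u^2$ with $\alpha_0>0$, and let $\nu$ satisfy (3.1). Put $\bar\lambda:=\bar q-\alpha_0\bar u$ and $z:=\alpha_0\nu-\pi$. Then, almost everywhere, $\nu z\le0$ and
$$
\begin{aligned}
\nu&=0\ \text{ on }\{\bar\lambda\ne0\},&z&=0\ \text{ on }\{u_a<\bar u<u_b\},\\
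\nu&\ge0\ \text{ on }\{\bar u=u_a\},&\nu&\le0\ \text{ on }\{\bar u=u_b\}.
\end{aligned}
$$
In particular, in the setting of that paper, slope stationarity implies M- and C-stationarity.

*Proof.* Here $\Gamma'(s)$ is the projection of $s/\alpha_0$ onto $[u_a,u_b]$. Thus $\alpha_0m_+(t)$ and $\alpha_0m_-(t)$ converge pointwise to the characteristic functions of $\{\bar\lambda=0,\ \bar u<u_b\}$ and $\{\bar\lambda=0,\ \bar u>u_a\}$, respectively. Inserting this into (3.1b) gives the pointwise claims.

With $\mu=G\nu$ and $\rho=G(e-\bar H_{yy}\mu-\bar H_{yu}\nu)$, the definition of $z$ and (3.1a) are the conditions (3.7f) and (3.7g) of that paper. The signs above imply its condition (3.9) of M-stationarity. ∎

Next, we turn to case (B). Where the two slopes have a common limit, the inequalities become an equation.

**Proposition 3.3.** In case (B), let $\mu$ satisfy (3.2). Suppose that there are Radon measures $\sigma_\pm$ on $U$ with $\int\varphi\,m_\pm(t)\,dx\to\int\varphi\,d\sigma_\pm$ for all $\varphi\in C_+(U)$, and that they have the same restriction $\sigma$ to $U\cap\Omega$. Then
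$$\langle\nu,v\rangle=\int v\rho\,d\sigma\qquad\text{for all }v\in Y\text{ with support in }U.\tag{3.3}$$
If $U=\bar\Omega$, there is no first-order descent direction, that is,
$$\liminf_{t\searrow0}\frac{\psi(\bar\alpha+t(\alpha-\bar\alpha))-\psi(\bar\alpha)}t\ge0\qquad\forall\alpha\in K.$$

*Proof.* Choose a smooth $\zeta\in C_+(U)$ with $\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}v$. If $v\ge0$, we apply (3.2c) with $\tau=\zeta\sigma$ and $\tau_\pm=\sigma_\pm$. Since $v$ vanishes on $\partial\Omega$, this gives (3.3). A general $v=Gf$ is the difference of the functions $\zeta Gf^\pm\in Y\cap C_+(U)$.

Now let $U=\bar\Omega$, $n=1$ and $\alpha^1=\alpha$. From $e=\bar H_{yy}\mu-\Delta\rho$, (2.2) and (3.3) we get
$$(e,Gw)+(b_y(\alpha),\mu)=(\rho,w)-\int\rho h\,d\sigma+\big((\bar H_{yy}-H_{yy})\mu,Gw\big).$$
By Lemma 2.3, the last term tends to zero, and every sequence $t_k\searrow0$ has a subsequence along which $h_k$ converges uniformly. The limit vanishes on $\partial\Omega$. Hence Lemma 2.6 with $\varphi=\rho^\pm$ shows that the entire right-hand side tends to zero. Finally, (3.2a) gives $R(\bar\alpha+t(\alpha-\bar\alpha))-R(\bar\alpha)\ge t\,(b_y(\alpha),\mu)$. ∎

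Suppose that $g,u_a,u_b$ do not depend on $x$ and that $\bar q\in C^1(\Omega)$. The latter holds if $D_y\phi(\bar\alpha;\cdot,0)\in L^s(\Omega)$ for some $s>d$. Then Proposition 3.3 applies to $U=\{x\in\Omega\mid\nabla\bar q(x)\ne0\}$. Indeed, for $\varphi\in C_+(U)$ the function
$$\Phi(s):=\int_{\{\bar q=s\}}\frac{\varphi}{|\nabla\bar q|}\,d\mathcal H^{d-1}$$
is continuous with compact support, as one sees by using $\bar q$ as a local coordinate. Moreover, $\bar u=\Gamma'_+(\bar q)=\Gamma'_-(\bar q)$ a.e. in $U$. The coarea formula yields
$$\int\varphi\,m_+(t)\,dx=\int_{\mathbb R}\Phi(s)\,\frac{\Gamma'_+(s+t)-\Gamma'_+(s)}t\,ds\to\int_{\mathbb R}\Phi\,d\Gamma'',\tag{3.4}$$
and $m_-$ has the same limit. For $g=|u|$ and $u_a<0<u_b$, the measure $\Gamma''$ equals $|u_a|\delta_{-1}+u_b\delta_1$. For $g=0$, it equals $(u_b-u_a)\delta_0$. In the latter case, we also describe what happens at degenerate points.

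**Corollary 3.4.** In case (B), let $g=0$, let $u_a,u_b$ be constant and $\bar q\in C^1(\Omega)$. If $\mu$ satisfies (3.2), the following holds.

1. On the open set $\{x\in\Omega\mid|\bar q|+|\nabla\bar q|>0\}$, we have
$$\nu=\frac{u_b-u_a}{|\nabla\bar q|}\,\rho\;\mathcal H^{d-1}|_{\{\bar q=0\}}.$$
2. On the open set $\{\rho\ne0\}$, the control $\bar u$ is bang-bang and of locally bounded variation, and $|D\bar u|$ is concentrated on $\{\nabla\bar q\ne0\}$. In particular, $\rho=0$ a.e. on $\{u_a<\bar u<u_b\}$.
3. On every open set where $\bar u=u_a$ a.e., $\nu$ is a nonnegative measure concentrated on $\{\rho\ge0\}$. On every open set where $\bar u=u_b$ a.e., it is a nonpositive measure concentrated on $\{\rho\le0\}$.

*Proof.* We have
$$m_+(t)=\frac{u_b-\bar u}t\chi_{\{\bar q\ge-t\}},\qquad m_-(t)=\frac{\bar u-u_a}t\chi_{\{\bar q\le t\}}.$$
Both functions vanish on any compact subset of $\{\bar q\ne0\}$ for small $t$. Together with (3.3) and (3.4), this proves the first claim.

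Let $\rho(x_0)\ne0$. If $\int_Om_\pm(t)\,dx\to\infty$ for both signs and all small balls $O$ around $x_0$, then every positive multiple of $\delta_{x_0}$ is a lower slope. This contradicts (3.2b). Hence there are a ball $O\Subset\Omega$ around $x_0$, a sequence $t_k\searrow0$ and a sign, say $+$, with $\int_Om_+(t_k)\,dx\le C$. It follows that $\bar u=u_b$ a.e. on $O\cap\{\bar q\ge0\}$, while $\bar u=u_a$ on $\{\bar q<0\}$. Thus
$$v_k:=u_a+(u_b-u_a)\min\{1,(1+\bar q/t_k)^+\}\to\bar u\quad\text{in }L^1(O),$$
and $|\nabla v_k|\le|\nabla\bar q|\,m_+(t_k)$. Lower semicontinuity of the variation gives $\bar u\in BV(O)$ and $|D\bar u|(O\cap\{|\nabla\bar q|<\delta\})\le C\delta$ for all $\delta>0$. This is the second claim.

If $\bar u=u_a$ a.e. on an open set $U\subset\Omega$, then $m_-(t)=0$ on $U$. By (3.2c) with $\tau_-=\tau=0$, the distribution $\nu$ is nonnegative on $U$, so it is a measure there. For $0\le\varphi\in C_c^\infty(U)$, the mollifications of $\varphi\rho$ converge in $Y$ and uniformly. Hence (3.2b) gives $\int\varphi\rho\,d\nu\ge0$, which implies $\nu(U\cap\{\rho<0\})=0$. The upper bound is treated in the same way. ∎

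For $\alpha_0=0$, the multiplier $z$ of Proposition 3.2 becomes $-\rho$. The third assertion is therefore the counterpart of the sign conditions in that proposition.

### 3.3 TWO EXAMPLES

The first example has a degenerate switching point, at which the usual assumption $\operatorname{meas}\{|\bar q|\le t\}\le Ct$ fails.

**Example 3.5.** Let $\Omega=(-1,1)$, $u_b=-u_a=1$, $g=0$, $K=[-1,1]$ and $R=0$. With $\bar u=\operatorname{sign}x$, $\bar y=G\bar u$ and $\bar q=x^3(1-x^2)$, let
$$\phi(\alpha;x,y)=\tfrac12(y-\bar y(x))^2+(\bar q''(x)-\alpha)\,y.$$
Then $\bar\alpha=0$ is slope stationary if and only if $\int_\Omega(1-|x|)(\bar y-y_d)\,dx=0$.

*Proof.* For $\bar\alpha=0$, the triple $(\bar y,\bar u,\bar q)$ satisfies (2.1), which is sufficient for optimality by convexity.

Let $\mu$ satisfy (3.2). On $U=\bar\Omega\setminus\{0\}$, the slopes converge to measures on $\{\pm1\}$, so (3.3) holds with $\sigma=0$. Hence $\mu$ is affine on both sides of $0$ and vanishes at $\pm1$. That is, $\mu=(s_0+s_1\operatorname{sign}x)\gamma$ with the Green's function $\gamma=\frac12(1-|x|)$. Condition (3.2a) gives $\int\mu\,dx=0$, so $s_0=0$. Near $0$, the masses of both $m_\pm(t)$ grow like $t^{-2/3}$. Thus all positive multiples of $\delta_0$ are lower slopes, and (3.2b) forces
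$$0=\rho(0)=(\gamma,e-\mu)=(\gamma,e).$$

Conversely, if $(\gamma,e)=0$, then $\mu=0$ satisfies (3.2), because all lower slopes are supported in $\{-1,0,1\}$, where $\rho$ vanishes. ∎

In contrast, the classical systems of C- and M-stationarity with $\alpha_0=0$ hold in this example for every $y_d$.

Strong stationarity would add the condition $\rho\ge0$ on $\{\bar q=0,\ \bar u=u_a\}$. The counterexample in Harder, Wachsmuth, 2018, Example 3.4 adapts to $g=0$ and shows that this condition cannot be added.

**Example 3.6.** Let $\Omega=(-1,1)$, $u_a=0$, $u_b=1$, $g=0$, $R=0$ and $y_d=-\operatorname{sign}x$. Let $\phi=\alpha_1(y+1)^2+\alpha_2(y-1)^2$, where $K\subset\mathbb R^2$ is the standard simplex. Then $\bar\alpha=(\frac12,\frac12)$ is a global minimizer with $\bar y=\bar u=\bar q=0$, and $\rho$ changes sign for every solution of (3.2).

*Proof.* All optimal states are even by uniqueness, and $y_d$ is odd. Hence $\bar y=0$ is globally optimal. Since $m_-(t)=0$, condition (3.2c) with $v=Gf$, $f\ge0$, gives $\mu\ge0$. Condition (3.2a) gives $\int\mu\,dx=0$. Thus $\mu=0$ and $\rho=-Gy_d=\frac12x(1-|x|)$. ∎

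## 4 SLOPE STATIONARITY OF LOCAL SOLUTIONS

In this section, $\bar\alpha$ is a local minimizer. We first satisfy finitely many of the required inequalities and conclude by compactness. We fix $\alpha^1,\dots,\alpha^n\in K$, put $r_i:=R(\alpha^i)-R(\bar\alpha)$ and use the notation of Section 2.1.

Local optimality enters only through the next lemma.

**Lemma 4.1.** For each $t\le t_0$, let $\ell(t,\cdot):\Lambda\to\mathbb R^n$ be continuous, and set
$$E(t,\beta):=(e,Gw)+\sum_{i=1}^n\beta_i\,\ell_i(t,\beta).$$
There is $C>0$ such that for every sufficiently small $t$, some $\beta\in\Lambda$ satisfies
$$\ell_i(t,\beta)-r_i\le E(t,\beta)+Ct,\qquad i=1,\dots,n.$$

*Proof.* For small $t$ and all $\beta\in\Lambda$, local optimality and the convexity of $R$ give
$$0\le(e,Gw)+\frac t2\|Gw\|^2+\sum_i\beta_ir_i.$$
By Lemma 2.3, this implies $\sum_i\beta_i(\ell_i-r_i)\le E+Ct$. By Brouwer's theorem, the map $\beta\mapsto\operatorname{Proj}_\Lambda(\beta+\ell(t,\beta)-r)$ has a fixed point. At this point, $\sum_i\beta_i(\ell_i-r_i)=\max_i(\ell_i-r_i)$. ∎

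It remains to construct adjoints which are continuous in $\beta$ and for which $E$ has a small upper bound. No lower bound on $E$ is needed, and this freedom produces the one-sided conditions.

### 4.1 STRONGLY CONVEX CONTROL COSTS

We consider case (A) and write $\mathcal A:=\mathcal A_{\bar H}$. Let $\mathcal S$ be the set of all $\nu\in L^2(\Omega)$ which satisfy (3.1b) with $\pi=Ge-\mathcal A\nu$. Note that (3.1b) means $\nu=a\pi$, where $a\in[\underline m,\overline m_+]$ on $\{\pi\ge0\}$ and $a\in[\underline m,\overline m_-]$ on $\{\pi<0\}$.

**Lemma 4.2.** The set $\mathcal S$ is weakly compact. Moreover, $\nu$ and $\pi$ are bounded in $L^\infty(\Omega)$, uniformly for $\nu\in\mathcal S$.

*Proof.* From $0\le a\le1/\alpha_0$ we get $\alpha_0\|\nu\|^2\le(\nu,\pi)\le(Ge,\nu)$, so $\mathcal S$ is bounded. The operator $T:=\mathcal A-\bar H_{uu}$ is compact on $L^2(\Omega)$ and bounded into $L^\infty(\Omega)$. We have
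$$\tilde\pi:=Ge-T\nu=\pi+\bar H_{uu}\nu=(1+\bar H_{uu}a)\,\pi.$$
Thus $\alpha_0|\nu|\le|\pi|\le|\tilde\pi|$, which gives the uniform bounds.

Furthermore, $\nu=a\pi$ is equivalent to $\nu=a(1+\bar H_{uu}a)^{-1}\tilde\pi$. Hence (3.1b) is equivalent to the same inequalities with $\tilde\pi$ in place of $\pi$ and $m/(1+\bar H_{uu}m)$ in place of each slope $m$. In this form it is preserved under weak convergence of $\nu$, because $\tilde\pi$ then converges strongly. ∎

**Lemma 4.3.** There is $\nu\in\mathcal S$ with $(b(\alpha^i),\nu)\le r_i$ for $i=1,\dots,n$.

*Proof.* For given $(t,\beta)$, we define pointwise
$$a_\pm:=\operatorname{Proj}_{[\underline m,\overline m_\pm]}\Big(\frac{w^\pm}{h^\pm+t}\Big),\qquad P(\pi):=a_+\pi^+-a_-\pi^-.$$
The map $P$ is monotone and Lipschitz on $L^2(\Omega)$. Therefore
$$\xi\mapsto\xi-\mathcal A^{1/2}P(Ge-\mathcal A^{1/2}\xi)$$
is Lipschitz and strongly monotone with modulus one. For fixed $\xi$, it is continuous in $\beta$ by Lemma 2.3 and dominated convergence. Hence it has a unique zero $\xi$, which is continuous in $\beta$. The function $\nu:=P(Ge-\mathcal A^{1/2}\xi)$ is continuous in $\beta$ and satisfies $\nu=P(\pi)$ with $\pi=Ge-\mathcal A\nu$. In particular, $\nu\in\mathcal S$.

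We apply Lemma 4.1 with $\ell_i:=(b(\alpha^i),\nu)$. By (2.2),
$$E=\int_\Omega\pi^+(w-a_+h)+\pi^-(a_-h-w)\,dx+\big((\mathcal A-\mathcal A_H)\nu,w\big).\tag{4.1}$$
Put $\omega(s):=\max_\pm\operatorname{dist}(m_\pm(s),[\underline m,\overline m_\pm])$ for $s>0$, and $\omega(0):=0$. Then $0\le\omega\le1/\alpha_0$, and $\omega(s)\to0$ pointwise as $s\searrow0$.

On $\{h>0\}$, we have $w=h\,m_+(th)$, $a_-=\underline m$ and $a_+\ge\min\{\overline m_+,w/(h+t)\}$. Consequently,
$$w-a_+h\le h\,\omega(th)+t/\alpha_0,\qquad a_-h-w\le h\,\omega(th).$$
The set $\{h<0\}$ is symmetric, and $w=0$ on $\{h=0\}$. So the integrand in (4.1) is at most $|\pi|\big(|h|\,\omega(t|h|)+t/\alpha_0\big)$.

Let $t_k\searrow0$, and let $\beta_k$ be given by Lemma 4.1. Along a subsequence, $\nu_k\rightharpoonup\nu\in\mathcal S$ and $t_kh_k\to0$ a.e. Then $\omega(t_k|h_k|)\to0$ in $L^2(\Omega)$. Also $(\mathcal A-\mathcal A_{H_k})\nu_k\to0$ in $L^2(\Omega)$, since $\nu_k$ is bounded in $L^\infty(\Omega)$ and $H_k\to\bar H$ in $L^2$. With the bounds of Lemmas 2.3 and 4.2, we obtain $\limsup_kE_k\le0$. The claim follows from Lemma 4.1. ∎

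### 4.2 GENERAL CONVEX CONTROL COSTS

We turn to case (B). Now the difference quotients $w$ need not be bounded even in $L^1(\Omega)$. We compensate for this by the compactness of $Y$ in $C(\bar\Omega)$.

Given $\mu\in L^2(\Omega)$ and a measurable coefficient $c$ with $c_0\le c\le c_1$, we write $\rho=G(e-c\mu)$ and $\langle\nu,v\rangle=(\mu,-\Delta v)$.

**Lemma 4.4.** Let $\mu_k\rightharpoonup\mu$ in $L^2(\Omega)$, and let the coefficients $c^k$ converge to $c$ in measure. Then $\rho_k\to\rho$ uniformly, and
$$\limsup_{k\to\infty}\langle\nu_k,\varphi\rho_k\rangle\le\langle\nu,\varphi\rho\rangle\qquad\forall\varphi\in C^\infty(\mathbb R^d),\ \varphi\ge0.$$

*Proof.* We have $c^k\mu_k\rightharpoonup c\mu$. Thus $\rho_k\to\rho$ weakly in $Y$ and strongly in $C(\bar\Omega)\cap H_0^1(\Omega)$. By the product rule,
$$\langle\nu_k,\varphi\rho_k\rangle=(\mu_k,\varphi e-2\nabla\varphi\cdot\nabla\rho_k-\rho_k\Delta\varphi)-\big\|\sqrt{\varphi c^k}\,\mu_k\big\|^2.$$
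The first term converges. For the second, we use $\sqrt{\varphi c^k}\mu_k\rightharpoonup\sqrt{\varphi c}\,\mu$ and the weak lower semicontinuity of the norm. ∎

The next lemma provides the adjoint equation. Its bounds do not depend on the measures.

**Lemma 4.5.** Let $\sigma_\pm\ge0$ be finite measures on $\bar\Omega$. There is a unique $\mu\in L^2(\Omega)$ with
$$\langle\nu,v\rangle=\int v\rho^+\,d\sigma_+-\int v\rho^-\,d\sigma_-\qquad\forall v\in Y.\tag{4.2}$$
It satisfies
$$\|\mu\|\le\frac{\|e\|}{c_0},\qquad\int(\rho^\pm)^2\,d\sigma_\pm\le\frac{\|e\|^2}{c_0}.\tag{4.3}$$
If the coefficients $c$ converge in measure and the measures $\sigma_\pm$ converge in total variation, then the solutions converge weakly to the solution for the limit data.

*Proof.* Since $\mu=(e+\Delta\rho)/c$, equation (4.2) is the Euler equation of the continuous, strongly convex functional
$$Y\ni\rho\mapsto\int\frac{(e+\Delta\rho)^2}c\,dx+\int(\rho^+)^2\,d\sigma_++\int(\rho^-)^2\,d\sigma_-.$$
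This gives existence and uniqueness. The choice $v=\rho$ yields
$$(c\mu,\mu)+\int(\rho^+)^2\,d\sigma_++\int(\rho^-)^2\,d\sigma_-=(e,\mu),$$
and (4.3) follows. By Lemma 4.4, every weak accumulation point of solutions solves the limit equation. Uniqueness gives the last claim. ∎

We come to the central step.

**Lemma 4.6.** Let $\varepsilon>0$ and finitely many of the inequalities (3.2b), (3.2c) be given. Then there is $\mu$ with $\|\mu\|\le\|e\|/c_0$ which satisfies these inequalities and
$$(b_y(\alpha^i),\mu)\le r_i+\varepsilon,\qquad i=1,\dots,n.$$

*Proof.* *Step 1: preparations.* Both (3.2b) and (3.2c) become stronger if $\tau$ is increased. By Lemma 2.5, we may assume that all given inequalities contain the same lower slope $\tau$.

For each given inequality (3.2c), choose a function in $C_+(U)$ with values in $[0,1]$ which equals one on $\operatorname{supp}v$. Let $\zeta_\pm$ be the maximum of the functions belonging to the sign $\pm$, or zero if there are none. Since an upper slope exists on each of these sets $U$,
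$$N:=\max_\pm\ \limsup_{t\searrow0}\int\zeta_\pm m_\pm(t)\,dx<\infty.$$
We fix $\kappa>0$ with
$$4\|e\|\sqrt{\kappa(L+1)N/c_0}\le\varepsilon.\tag{4.4}$$

*Step 2: the adjoint equation.* For given $(t,\beta)$, we define the following substitutes for $w^\pm$, which depend continuously on $q$:
$$W_+:=\frac1t\Big(\frac{\Gamma(q+t^3)-\Gamma(q)}{t^3}-\bar u\Big)^+,\qquad W_-:=\frac1t\Big(\bar u-\frac{\Gamma(q)-\Gamma(q-t^3)}{t^3}\Big)^+.$$
By convexity and (2.1), the difference quotient in $W_+$ lies between $u$ and $\Gamma'_-(q+t^3)$. Put $\tilde w:=(\Gamma'_-(q+t^3)-\bar u)/t$. Using $q+t^3=\bar q+t(h+t^2)$ and $|h|\le L$, we find
$$w^+\le W_+\le\tilde w^+\le(L+1)\,m_+\big((L+1)t\big),\tag{4.5a}$$
$$tW_+\le u_b-u_a,\qquad W_+=0\ \text{ on }\{h\le-t^2\}.\tag{4.5b}$$
Symmetric statements hold for $W_-$. We set
$$\eta_\pm:=\kappa\zeta_\pm+t^2,\qquad a_\pm:=\frac{W_\pm}{h^\pm+\eta_\pm},\qquad\sigma_\pm:=a_\pm\,dx+\frac\kappa{h^\pm+\kappa}\,\tau.$$

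Let $\mu$ solve (4.2) with these measures and $c=H_{yy}$. By Lemma 2.3 and the Lipschitz continuity of $\Gamma$, the measures $\sigma_\pm$ are continuous in $\beta$ w.r.t. total variation. By Lemma 4.5, $\ell_i:=(b_y(\alpha^i),\mu)$ is continuous in $\beta$.

Let $t_k\searrow0$, and let $\beta_k$ be given by Lemma 4.1. Along a subsequence, $\mu_k\rightharpoonup\hat\mu$ in $L^2(\Omega)$ and $h_k\to\hat h$ uniformly. By Lemma 4.4, $\rho_k\to\hat\rho=G(e-\bar H_{yy}\hat\mu)$ uniformly. We show that $\hat\mu$ has the required properties. The norm bound follows from (4.3).

*Step 3: the inequalities (3.2b) and (3.2c).* By (4.5a), $a_\pm\ge w^\pm/(h^\pm+\kappa+t^2)$. Thus (2.3a) gives, for all $\varphi\in C_+(\bar\Omega)$,
$$\liminf_k\int\varphi\,d\sigma_{\pm,k}\ge\int\varphi\,\frac{\hat h^\pm}{\hat h^\pm+\kappa}\,d\tau+\int\varphi\,\frac{\kappa}{\hat h^\pm+\kappa}\,d\tau=\int\varphi\,d\tau.\tag{4.6}$$
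We test (4.2) with $\varphi\rho_k$ for smooth $\varphi\ge0$. Lemma 4.4 and (4.6) yield
$$\langle\hat\nu,\varphi\hat\rho\rangle\ge\limsup_k\sum_\pm\int\varphi\,(\rho_k^\pm)^2\,d\sigma_{\pm,k}\ge\int\varphi\hat\rho^2\,d\tau.$$
This is (3.2b).

Next, consider one of the given inequalities (3.2c), say with the sign $+$ and data $(U,\tau_+,v)$. On $\operatorname{supp}v$ we have $\zeta_+=1$, hence $a_+\le\tilde w^+/(h^++\kappa)$. We apply (2.3b) to $\tilde w_k$ and $h_k+t_k^2$. Since $\tau\le\tau_+$ on $U$, we obtain
$$\limsup_k\int v\rho_k^+\,d\sigma_{+,k}\le\int v\hat\rho^+\frac{\hat h^+}{\hat h^++\kappa}\,d\tau_++\int v\hat\rho^+\frac{\kappa}{\hat h^++\kappa}\,d\tau\le\int v\hat\rho^+\,d\tau_+.$$
Moreover, $\liminf_k\int v\rho_k^-\,d\sigma_{-,k}\ge\int v\hat\rho^-\,d\tau$ by (4.6). Passing to the limit in (4.2) gives (3.2c). The other sign is symmetric.

*Step 4: the error.* We have $e=H_{yy}\mu-\Delta\rho$, and (2.2) reads $\Delta h=H_{yy}Gw+b_y(\alpha^\beta)$. Therefore
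$$E=(\rho,w)-\langle\nu,h\rangle=E_++E_-,\qquad E_\pm:=\pm\Big(\int\rho^\pm w\,dx-\int\rho^\pm h\,d\sigma_\pm\Big).$$
We estimate $E_+$. From $w\le W_+-w^-$ and $-h\kappa/(h^++\kappa)\le h^-$, we get
$$E_+\le\int\rho^+(W_+-ha_+)\,dx+\Big[\int\rho^+h^-\,d\tau-\int\rho^+w^-\,dx\Big].\tag{4.7}$$
By (2.3a), the limit superior of the bracket along our sequence is nonpositive.

By (4.5b), $h^-\le t^2\le\eta_+$ wherever $a_+\ne0$. Hence
$$W_+-ha_+=a_+(\eta_++h^-)\le2\eta_+a_+.$$
The Cauchy–Schwarz inequality, (4.3) and $\eta_+a_+\le W_+$ bound the first integral in (4.7) by
$$2\Big(\int a_+(\rho^+)^2\,dx\Big)^{1/2}\Big(\int\eta_+^2a_+\,dx\Big)^{1/2}\le\frac{2\|e\|}{\sqrt{c_0}}\Big(\int\eta_+W_+\,dx\Big)^{1/2}.$$
Finally, (4.5) gives
$$\int\eta_+W_+\,dx\le\kappa(L+1)\int\zeta_+m_+\big((L+1)t\big)\,dx+t\,\|u_b-u_a\|_{L^1(\Omega)}.$$
With (4.4), we conclude $\limsup_kE_{+,k}\le\varepsilon/2$. The same argument with all signs reversed applies to $E_-$. Lemma 4.1 now gives $(b_y(\alpha^i),\hat\mu)\le r_i+\varepsilon$ for all $i$. ∎

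We can now prove the main result.

**Theorem 4.7.** Let Assumption 2.1 hold, with either (A) or (B). Then every local minimizer of (IOP) is slope stationary.

*Proof.* In case (A), each inequality in (3.1a) defines a weakly closed subset of the weakly compact set $\mathcal S$. By Lemma 4.3, any finitely many of these subsets have a common point. Hence all of them have one.

In case (B), we work in the ball $\{\|\mu\|\le\|e\|/c_0\}$, which does not depend on the $\alpha^i$. It is compact and metrizable in the weak topology. We consider all inequalities (3.2b) and (3.2c), together with all inequalities (3.2a) relaxed by some $\varepsilon>0$. Each of them defines a weakly closed subset of the ball, by Lemma 4.4 with the fixed coefficient $\bar H_{yy}$. By Lemma 4.6, any finitely many of these subsets have a common point. Hence all of them have a common point, and it satisfies (3.2). ∎

By Proposition 3.2, this theorem contains Harder, Wachsmuth, 2018, Theorem 4.8. Example 3.6 shows that it cannot be upgraded to strong stationarity. We do not claim that slope stationarity excludes descent directions outside the situation of Proposition 3.3. Problems in which neither $g$ is strongly convex in the control nor $\phi$ is strongly convex in the state are not covered, and neither are problems with a merely convex $g$ and a control-dependent $\phi$.

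## REFERENCES

- Christof, C.; Wachsmuth, G. (2017a). *No-Gap Second-Order Conditions via a Directional Curvature Functional*. arXiv:1707.07579.
- Christof, C.; Wachsmuth, G. (2017b). *Differential Sensitivity Analysis of Variational Inequalities with Locally Lipschitz Continuous Solution Operators*. arXiv:1711.02720.
- Clason, C.; Domínguez Corella, A.; Jauhiainen, J. (2026). *Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem*. arXiv:2610.21377.
- Dempe, S.; Harder, F.; Mehlitz, P.; Wachsmuth, G. (2019). "Solving inverse optimal control problems via value functions to global optimality". *Journal of Global Optimization* 74, pp. 297–325.
- Gilbarg, D.; Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.
- Harder, F. (2021). *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*. arXiv:2109.01623.
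- Harder, F.; Wachsmuth, G. (2018). *Optimality Conditions for a Class of Inverse Optimal Control Problems with Partial Differential Equations*. Preprint SPP1962-048, whose numbering we use. Published in *Optimization* 68 (2019), pp. 615–643.
- Harder, F.; Wachsmuth, G. (2021). *M-stationarity for a class of MPCCs in Lebesgue spaces*. arXiv:2110.11693.
- Hartman, P.; Stampacchia, G. (1966). "On some non-linear elliptic differential-functional equations". *Acta Mathematica* 115, pp. 271–310.
- Jarušek, J.; Outrata, J. V. (2007). "On sharp necessary optimality conditions in control of contact problems with strings". *Nonlinear Analysis* 67, pp. 1117–1128.
- Mehlitz, P.; Wachsmuth, G. (2019). *Bilevel optimal control: existence results and stationarity conditions*. arXiv:1906.08026.
- Sussmann, H. J. (2008). "Generalized differentials, variational generators, and the maximum principle with state constraints". In: *Nonlinear and Optimal Control Theory*. Lecture Notes in Mathematics 1932. Berlin: Springer.
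- Wachsmuth, D.; Wachsmuth, G. (2022). "Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$". *Journal of Nonsmooth Analysis and Optimization* 3.
- Yu, J.; Wang, L. S. (2026). *Inverse Optimal Control with Convex Features and Box Constraints*. arXiv:2610.00033.
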